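# A Short Proof of Mukouchi's Theorem on Inferring a Minimal Concept from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target concept presented by positive examples need not lie in the hypothesis space of the learner. Mukouchi proved that an indexed family of recursive concepts with finite elasticity and M-finite thickness is nevertheless reliably minimally inferable: some machine converges to a minimal hypothesis containing the target whenever one exists, and diverges otherwise.

In this paper we give a short, self-contained proof of this theorem. Our machine makes no test of inclusion between hypotheses. It outputs the consistent hypothesis that currently comes first in the lexicographic order. We also recover Mukouchi's corollaries and his application to length-bounded elementary formal systems with a bounded number of axioms.

## 1. Introduction

In identification in the limit, due to Gold[6], a machine reads examples of a concept, and its guesses must settle on a correct index. Angluin[2] characterized the indexed families that can be identified from positive data. Wright[16] gave the sufficient condition of finite elasticity, and Shinohara[15] verified it for classes defined by elementary formal systems. Sato&Moriyama[14] introduced a second finiteness condition, M-finite thickness, which Sato[13] studied further.

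Mukouchi[12] allowed the target to lie outside the class, and asked the machine for a minimal concept of the class that contains it. His main result [12, Theorem 3.6] says that for an indexed family with finite elasticity and M-finite thickness this can be done reliably. Later, Kobayashi&Yokomori[9, 10] studied best upper approximations of a target, and Ambainis et al.[1] studied ordinal mind change bounds under the same two conditions. Recently Høgsgaard&Pabbaraju[7] considered minimal identification from random samples, assuming that some optimal hypothesis has a finite tell-tale inside the support of the distribution.

Mukouchi's machine tests a hypothesis for minimality by comparing it with the other consistent hypotheses on a finite part of the universal set. Such a test can mislead, because an apparent proper inclusion may disappear on a larger part. His proof therefore needs two convergence arguments: one eliminates the non-minimal hypotheses, and the other protects a minimal hypothesis from infinitely many rivals. These rest on four lemmas, which involve two constructions by stages.

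Here we replace inclusion by the lexicographic order. This order is total, it extends inclusion, and *a strict comparison seen on an initial segment is never revoked*. The machine then only has to take the least of finitely many binary strings. The minimality test disappears, and the two convergence arguments reduce to the breaking of finitely many ties. The whole proof consists of one short lemma and one choice of a minimum.

The ingredients are familiar. The lemma says that every target has a characteristic sample, a notion that goes back to Angluin[3] and is used for approximate identification by Kobayashi&Yokomori[10]. We claim no novelty for it. The case where no hypothesis contains the target already appears in [12, Lemma 3.10], where it is credited to Kapur. The lexicographic extension of inclusion is also standard; for example, Ganter[5] uses it to list closed sets. Our contribution is to let this order choose the guess, and we know of no earlier proof of the theorem that does so.

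Section 2 fixes the definitions. Section 3 proves the theorem and its corollaries without using any outside result. Section 4, which is not needed for the theorem, checks its assumptions directly for length-bounded elementary formal systems with at most n axioms.

## 2. Preliminaries

We follow the terminology of [12]. Let N = {1, 2, …}, and let U be a nonempty recursively enumerable set, the *universal set*. Subsets of U are called *concepts*.

**Definition 2.1.** A class C = {L_i}_{i∈N} of concepts is an *indexed family of recursive concepts* if one algorithm decides, given i ∈ N and w ∈ U, whether w ∈ L_i. Every class below is of this kind.

A concept K ∈ C is a *minimal concept of L within C* if L ⊆ K and no K′ ∈ C satisfies L ⊆ K′ ⊊ K.

**Definition 2.2.** A *positive presentation* of a nonempty concept L is an infinite sequence σ = x_1, x_2, … whose set of terms is L. Its terms are called *facts*, and we write σ[n]⁺ = {x_1, …, x_n}.

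An *inductive inference machine* (IIM) is an algorithm that reads facts one after another and outputs indices, called guesses. It *converges* to i for σ if its guess is i from some point on. An *RIIM* is an IIM that may also refute the class and stop.

**Definition 2.3** (Mukouchi[12]). A class C is *reliably minimally inferable from positive data* if some IIM behaves as follows on every positive presentation of every nonempty concept L ⊆ U:

(i) if L has a minimal concept within C, the machine converges to an index of one;

(ii) if L has none, the machine does not converge.

The class is *refutably minimally inferable from positive data* if some RIIM satisfies (i) and refutes the class in case (ii). It is *strong-minimally inferable from positive data* if some IIM satisfies (i) and case (ii) never occurs.

**Definition 2.4** (Wright[16], Motoki et al.[11]). A class C has *finite elasticity* if there are no infinite sequences y_0, y_1, … ∈ U and K_1, K_2, … ∈ C such that

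  {y_0, …, y_{k−1}} ⊆ K_k and y_k ∉ K_k for all k ≥ 1.

**Definition 2.5** (Sato&Moriyama[14]). A class C has *M-finite thickness* if the following hold for every nonempty finite set T ⊆ U:

(MEF) each concept of C that contains T includes a minimal concept of T within C;

(MFF) T has only finitely many minimal concepts within C.

Note that (MFF) counts concepts, each of which may have infinitely many indices.

## 3. Lexicographic Inference of a Minimal Concept

We first introduce the order used by the machine.

**Definition 3.1.** Fix an effective enumeration w_1, w_2, … of U. For a concept K, let χ(K) be the infinite binary sequence whose k-th bit is 1 exactly when w_k ∈ K, and let χ_n(K) consist of its first n bits. Sequences of equal length are ordered *lexicographically*: of two distinct sequences, the smaller is the one with 0 at the first position where they differ.

Distinct concepts have distinct sequences. Looking at the first difference, we see that

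(1) if K ⊆ K′, then χ(K) ≤ χ(K′);

(2) if χ(K) ≤ χ(K′), then χ_n(K) ≤ χ_n(K′) for every n, and if moreover K ≠ K′, then χ_n(K) < χ_n(K′) for all large n.

**Lemma 3.1.** *Let C have finite elasticity, and let σ = x_1, x_2, … be a positive presentation of a concept L. Then there is an m ≥ 1 such that every concept of C containing σ[m]⁺ contains L.*

**Proof.** Call n ≥ 1 *critical* if some concept of C contains x_1, …, x_n but not x_{n+1}. Suppose there were infinitely many critical numbers n_1 < n_2 < ⋯. Then the corresponding concepts, together with the facts x_1, x_{n_1+1}, x_{n_2+1}, …, would violate finite elasticity.

So we can take an m ≥ 1 greater than every critical number. A concept of C containing x_1, …, x_m then contains x_{m+1}, hence x_{m+2}, and so on. ∎

**Theorem 3.2** (Mukouchi[12, Theorem 3.6]). *Every indexed family C of recursive concepts with finite elasticity and M-finite thickness is reliably minimally inferable from positive data.*

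**Proof.** We use the procedure in Figure 1. Each round needs only finitely many membership tests, so it is an IIM.

```
Procedure IIM M;
begin
  for n = 1, 2, ... do begin
    read the n-th fact;
    I := { i ≤ n | σ[n]⁺ ⊆ L_i };
    if I is empty then output n
    else output the i ∈ I with the least χ_n(L_i),
         taking the smallest such i in case of a tie
  end
end.
```

*Figure 1: The lexicographic inference machine*

Let σ be a positive presentation of a nonempty concept L, and put V = {j | L ⊆ L_j}. Take m from Lemma 3.1 and put T = σ[m]⁺. Then T and L are contained in the same concepts of C, and so they have the same minimal concepts. Moreover, I = V ∩ {1, …, n} in every round n ≥ m.

(I) *The case V = ∅.* Then L has no minimal concept within C. The machine outputs n in every round n ≥ m, so it does not converge.

(II) *The case V ≠ ∅.* By (MEF) and (MFF) for T, the minimal concepts of L form a nonempty finite set. Let K be the one with the least χ(K), and let i be the smallest index of K. Every L_j with j ∈ V includes one of these minimal concepts by (MEF), so χ(K) ≤ χ(L_j) by (1). Hence by (2),

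  χ_n(L_i) ≤ χ_n(L_j) for all j ∈ V and all n.

For the finitely many j ∈ V with j < i we have L_j ≠ K, so by (2) these inequalities are strict once n is large. Thus the machine outputs i in all sufficiently late rounds. ∎

The following example shows why the lexicographic order is easier to handle than inclusion.

**Example 3.1.** Let w_1, w_2, w_3 be distinct, let L_1 = {w_1, w_2}, and let L_i = {w_1, w_3} for i ≥ 2. Both concepts are minimal concepts of the target {w_1}. On the first two elements of U, the concept L_2 appears to be a proper subset of L_1, and the third element shows this to be false. Accordingly, the machine of [12] rejects index 1 in round 2 and returns to it in round 3. In contrast, the comparison χ_2(L_2) = 10 < 11 = χ_2(L_1) is final, and our machine outputs 2 from round 2 on.

So the two machines may select different minimal concepts, as Definition 2.3 permits. The concept selected by ours does not depend on the indexing of the class.

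**Corollary 3.3** (Mukouchi[12, Corollaries 3.7 and 3.11]). *Let C have finite elasticity and M-finite thickness.*

(a) *If U ∈ C, then C is strong-minimally inferable from positive data.*

(b) *If it is decidable whether a given finite subset of U is contained in some concept of C, then C is refutably minimally inferable from positive data.*

**Proof.** (a) Case (I) cannot occur.

(b) Let the machine refute the class as soon as no concept of C contains σ[n]⁺. In case (I) this happens by round m, and in case (II) it never happens. ∎

These results apply in particular to classes with *finite thickness* (Angluin[2]), where each element of U belongs to only finitely many concepts. For such a class (MEF) and (MFF) are immediate. Finite elasticity holds because the concepts K_k of Definition 2.4 would be pairwise distinct and would all contain y_0.

## 4. EFS Definable Classes

We now turn to the application in [12]. For background on elementary formal systems (EFS's), see Arikawa et al.[4].

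Fix a nonempty finite alphabet Σ, a finite set of predicate symbols of positive arities that includes a unary symbol p, and countably infinitely many variables. A *term* is a nonempty string of letters and variables. An *atom* is an expression A = q(π_1, …, π_r), where q has arity r and the π_k are terms. Its length ‖A‖ is the sum of the lengths of these terms. A *substitution* replaces variables by terms, so it never shortens an atom. An expression without variables is *ground*.

**Definition 4.1.** A clause A ← B_1, …, B_k, where k ≥ 0 and A, B_1, …, B_k are atoms, is *length-bounded* if ‖Aθ‖ ≥ ‖B_1θ‖ + ⋯ + ‖B_kθ‖ for every substitution θ. Clauses that differ only by a renaming of variables are identified. A *length-bounded EFS* is a finite set Γ of such clauses, called its *axioms*.

Let M(Γ) be the least set of ground atoms closed under the ground instances of the axioms, and let L(Γ) = {w ∈ Σ⁺ | p(w) ∈ M(Γ)}. We write LB^[≤n] for the set of length-bounded EFS's with at most n axioms. It defines a class M(LB^[≤n]), whose universal set consists of the ground atoms, and a class L(LB^[≤n]), whose universal set is Σ⁺.

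To treat both classes at once, let K(Γ) stand throughout for M(Γ), or throughout for L(Γ). In either case K is monotone in Γ.

For u ∈ U, let F(u) be the set of length-bounded clauses whose head is no longer than u. This set is finite, because the body of such a clause is no longer in total than its head. No atom in a derivation is longer than the atom derived, so

(3) if u ∈ K(Γ), then u ∈ K(Γ ∩ F(u)).

The same length bound leaves only finitely many ground instances to examine. Thus u ∈ K(Γ) is decidable uniformly in u and Γ, and both classes are indexed families.

Shinohara[15] proved finite elasticity for these classes, and Sato&Moriyama[14] proved M-finite thickness. We obtain both from one finite search tree. The argument rests on Shinohara's idea of discarding axioms that are too long, and is close to the search trees used by Jain&Sharma[8] to bound mind changes.

**Lemma 4.1.** *For every n ≥ 1 and L ⊆ U, there are finite sets T ⊆ L and G ⊆ LB^[≤n] such that*

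(a) *L ⊆ K(Δ) for every Δ ∈ G, and*

(b) *every Γ ∈ LB^[≤n] with T ⊆ K(Γ) includes some Δ ∈ G.*

**Proof.** We grow a tree of EFS's from the root ∅. If a node Δ satisfies L ⊆ K(Δ), it is a leaf and we put it in G. Otherwise we choose u_Δ ∈ L ∖ K(Δ) and put u_Δ in T. In the latter case, if |Δ| < n, we give Δ the children Δ ∪ {D} for D ∈ F(u_Δ) ∖ Δ. The tree is finitely branching and has depth at most n. Hence T and G are finite, and (a) holds by construction.

Given Γ as in (b), take a node Δ ⊆ Γ with as many axioms as possible, and suppose Δ ∉ G. Then u_Δ ∈ K(Γ) ∖ K(Δ). By (3) and monotonicity, some D ∈ Γ ∩ F(u_Δ) lies outside Δ. Hence |Δ| < n, and Δ ∪ {D} is a larger node included in Γ. This contradicts the choice of Δ. ∎

**Theorem 4.2** (Mukouchi[12, Theorems 5.8 and 5.9]). *Let n ≥ 1. From positive data, L(LB^[≤n]) is strong-minimally inferable and M(LB^[≤n]) is refutably minimally inferable.*

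**Proof.** Suppose that either class had sequences as in Definition 2.4, and apply Lemma 4.1 to L = {y_0, y_1, …}. For large k we have T ⊆ K_k, and so L ⊆ K_k by (a) and (b). This contradicts y_k ∉ K_k. Thus both classes have finite elasticity.

Next apply the lemma to a nonempty finite L. The finitely many concepts K(Δ) with Δ ∈ G all contain L, and every concept of the class containing L includes one of them. The minimal members of this finite family are therefore exactly the minimal concepts of L, and (MEF) and (MFF) follow.

The single axiom p(x) ← defines the language Σ⁺, so Corollary 3.3 (a) gives the first assertion.

Finally, as observed in [12], a finite set of ground atoms lies in some M(Γ) with Γ ∈ LB^[≤n] exactly when it uses at most n predicate symbols. Indeed, each symbol q that is used must head an axiom, and the one axiom q(x_1, …, x_r) ← with distinct variables yields all ground atoms with that symbol. This condition is decidable, so Corollary 3.3 (b) gives the second assertion. ∎

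## 5. Concluding Remarks

We have proved Mukouchi's theorem with a machine that never tests minimality. Each assumption has a single role. Finite elasticity makes the set of consistent indices stabilize, and M-finite thickness supplies a lexicographically least concept among those that remain, if any do.

If some concept containing the target is least under inclusion, it is also lexicographically least by (1), and M-finite thickness is not needed. This is so when the target belongs to the class. Hence the same machine also proves Wright's theorem[16] that an indexed family with finite elasticity is inferable in the limit from positive data.

For arbitrary targets, M-finite thickness cannot simply be omitted. Kapur's class in [12, Theorem 4.1] consists of sets with at most two elements, and so has finite elasticity, but no IIM satisfies Definition 2.3 (i) for it.

## References

[1] A. Ambainis, S. Jain and A. Sharma: Ordinal mind change complexity of language identification, *Theoretical Computer Science* 220 (1999), 323–343.

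[2] D. Angluin: Inductive inference of formal languages from positive data, *Information and Control* 45 (1980), 117–135.

[3] D. Angluin: Inference of reversible languages, *Journal of the ACM* 29 (1982), 741–765.

[4] S. Arikawa, T. Shinohara and A. Yamamoto: Elementary formal system as a unifying framework for language learning, *Proc. COLT* (1989).

[5] B. Ganter: Two basic algorithms in concept analysis, preprint, TH Darmstadt (1984); reprinted in *Proc. ICFCA* (2010).

[6] E. M. Gold: Language identification in the limit, *Information and Control* 10 (1967), 447–474.

[7] M. M. Høgsgaard and C. Pabbaraju: Agnostic language identification and generation, arXiv:2601.23258 (2026).

[8] S. Jain and A. Sharma: Elementary formal systems, intrinsic complexity, and procrastination, *Proc. COLT* (1996), 181–192.

[9] S. Kobayashi and T. Yokomori: On approximately identifying concept classes in the limit, *Proc. ALT* (1995).

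[10] S. Kobayashi and T. Yokomori: Learning approximately regular languages with reversible languages, *Theoretical Computer Science* 174 (1997), 251–257.

[11] T. Motoki, T. Shinohara and K. Wright: The correct definition of finite elasticity: corrigendum to identification of unions, *Proc. COLT* (1991).

[12] Y. Mukouchi: Inductive inference of an approximate concept from positive data, *Proc. ALT* (1994).

[13] M. Sato: Inductive inference of formal languages, *Bulletin of Informatics and Cybernetics* 27 (1995).

[14] M. Sato and T. Moriyama: Inductive inference of length-bounded EFS's from positive data, technical report, University of Osaka Prefecture (1994).

[15] T. Shinohara: Inductive inference from positive data is powerful, *Proc. COLT* (1990).

[16] K. Wright: Identification of unions of languages drawn from an identifiable class, *Proc. COLT* (1989).
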